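# VQ-VAE training and the objective it minimizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether straight-through training of a vector-quantized autoencoder minimizes any objective, and whether it converges. Let $\beta$ be the commitment weight, and let $L$ bound the curvature of the reconstruction loss in the latent variable. For an unconstrained encoder, $\beta>L$ and a decoder rate below an explicit bound, the simultaneous update of encoder, codebook and decoder decreases an explicit continuous function. This function is the $k$-means distortion of the latent vectors plus a saddle envelope of the unquantized loss, and its global minimizers are optimal quantized autoencoders. We deduce an $O(1/T)$ stationarity rate and, for analytic losses, the convergence of bounded trajectories. These results extend to mini-batches, in a weaker form, and to encoders with a nonsingular tangent kernel. The threshold is sharp: for every $L>\beta$, we give an example with three codes in which training cycles forever, however small the steps.

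**Keywords.** Vector quantization, VQ-VAE, straight-through estimator, commitment loss, Voronoi tessellation, Lyapunov function, fictitious play.

## 1 Introduction

The vector-quantized autoencoder, or VQ-VAE (see van den Oord et al. [13]), is a standard way of turning images and sounds into discrete tokens. An encoder maps the input to a latent vector, this vector is replaced by the nearest element of a codebook, and a decoder reconstructs the input from that code. On a finite sample the reconstruction error is piecewise constant in the encoder. Training therefore uses the straight-through estimator (see Bengio et al. [3]): the gradient computed at the code is applied to the latent vector. A commitment term pulls the latent vector towards its code, and the codes follow a $k$-means rule.

This update is not, in general, the gradient of any continuous function. Its instabilities are well documented, and several corrections have been proposed (see Huh et al. [9], Fifty et al. [6]). To our knowledge, it has remained open whether the original algorithm minimizes anything, and whether it converges.

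The existing theory keeps part of the system fixed. With a fixed encoder, the codebook performs online $k$-means (see Bottou and Bengio [4]), and Lu et al. [11] attribute codebook collapse to the motion of the encoder. With a fixed quantizer, straight-through updates have been analyzed for a two-layer network with Gaussian inputs (Yin et al. [18]) and as dual averaging (Dockhorn et al. [5]). The closest result is due to Yin et al. [19]. Their blended gradient descent is the update studied here when the codebook and decoder are frozen and the latent vector is a free variable. They prove that it decreases the loss under a condition which reads $\beta>L$ in our notation. That argument stops applying when the codes move, because a moving Voronoi face can overtake a latent vector and hand it to a worse code.

Here the three parts are trained together. First, we construct a continuous function with the same infimum as the reconstruction error. Second, we show that the algorithm decreases this function when the commitment weight exceeds the curvature, and we deduce convergence. Finally, we show that just below this threshold the algorithm can reproduce fictitious play in any symmetric game, and we give an example in which joint training never settles.

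## 2 The training algorithm

The inputs are $x_1,\dots,x_n$, with positive weights $\pi_i$ of sum one. The families of latent vectors form the space $\mathcal H=(\mathbb R^d)^n$, with inner product $\langle z,z'\rangle=\sum_i\pi_i\,z_i\cdot z_i'$ and norm $\|\cdot\|$. Gradients and adjoints on $\mathcal H$ refer to this inner product. Euclidean norms are written $|\cdot|$.

**Definition 2.1.** The *encoder* is a map $\theta\mapsto z=F(\theta)\in\mathcal H$ whose differential $J(\theta)$ is $B$-Lipschitz. Its *tangent kernel* is $K=JJ^*$. The *free encoder* is $z_i=\theta_i/\sqrt{\pi_i}$, for which $K=I$ and $B=0$.

**Definition 2.2.** The decoder has a parameter $w$. Reconstructing $x_i$ from $q\in\mathbb R^d$ costs $\ell_i(q,w)\ge0$. We assume that $\ell_i$ is $C^2$, that its Hessian has operator norm at most $M$, and that
$$
-LI\preceq\nabla^2_{qq}\ell_i\preceq LI,\qquad \nabla^2_{ww}\ell_i\succeq-\rho I .
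$$
For $q\in\mathcal H$ we put $\ell(q,w)=\sum_i\pi_i\ell_i(q_i,w)$. This function satisfies the same three bounds.

For instance, take $\ell_i=\frac12|x_i-g(q,w)|^2$, where $g$ is any smooth network applied to $\tanh(q/s)$, with weights kept bounded by a $\tanh$ parametrization. Then the bounds hold, and $L=O(s^{-2})$. The scale $s$ does not change the set of available reconstructions, so a small $L$ costs no expressive power.

**Definition 2.3.** A *codebook* is $c=(c_1,\dots,c_N)\in(\mathbb R^d)^N$. For an assignment $\sigma\in\{1,\dots,N\}^n$, write $c_\sigma=(c_{\sigma_i})_i\in\mathcal H$. The algorithm assigns each $z_i$ to a nearest code, with ties broken arbitrarily, and sets $q=c_\sigma$. The *reconstruction error* and its optimal value are
$$
R=\ell(q,w),\qquad R^*=\inf_{c,w}\sum_i\pi_i\min_k\ell_i(c_k,w).
$$

**Definition 2.4.** Let $\beta>0$ be the commitment weight, $\eta>0$ the step, and $a>0$ the relative rate of the decoder. Put
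$$
\zeta=\nabla_q\ell(q,w)+\beta(z-q),\qquad G=\nabla_w\ell(q,w),\qquad m_k=\sum_{i:\sigma_i=k}\pi_i(z_i-c_k).
$$
One step of *VQ-VAE training* is the simultaneous update
$$
\theta^+=\theta-\eta J^*\zeta,\qquad w^+=w-\eta aG,\qquad c_k^+=c_k+\gamma_km_k. \tag{1}
$$
We measure stationarity by $\Delta=\|\zeta\|^2+|G|^2+\sum_k|m_k|^2$.

Both codebook rules of [13] have this form. Let $P_k$ be the total weight assigned to code $k$.

- The *gradient rule* is $\gamma_k=\eta\gamma$, with $\gamma>0$ fixed.
- The *moving-average rule*, with $\gamma\in(0,1)$, keeps counts $n_k^+=(1-\gamma)n_k+\gamma P_k$ started in $(0,1]$, and uses $\gamma_k=\gamma/n_k^+$.

For $\eta\le\min(1,1/\gamma)$, both rules satisfy
$$
\gamma_k\ge\eta\gamma,\qquad \gamma_kP_k\le1. \tag{2}
$$

The difficulty lies on the faces of the Voronoi cells. When $z_i$ passes from the cell of $c_j$ to that of $c_k$, the field $-\zeta_i$ jumps by
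$$
\beta(c_k-c_j)-\big(\nabla_q\ell_i(c_k,w)-\nabla_q\ell_i(c_j,w)\big). \tag{3}
$$
The gradient of a continuous, piecewise smooth function can jump only in the direction normal to the face, here $c_k-c_j$. Even for a linear decoder $W$ with squared loss, (3) has this direction only if $c_k-c_j$ is an eigenvector of $W^\top W$. So (1) is not a gradient method. However, the inner product of (3) with $c_k-c_j$ is at least $(\beta-L)|c_k-c_j|^2$. When $\beta>L$, a fixed face therefore cannot attract a latent vector from both sides. We now turn this monotonicity into a Lyapunov function for the whole system.

## 3 Convergence above the threshold

In this section we assume one of the following.

**(A)** The encoder is free, $\beta>L$ and $a\rho<\beta$. We then put $\lambda=\Lambda=1$.

**(B)** At every iterate, $\lambda I\preceq K\preceq\Lambda I$ with $\lambda>0$. Moreover, with $\chi=\frac{\Lambda+\lambda}{2\sqrt{\Lambda\lambda}}$,
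$$
\beta>\chi L,\qquad 4\lambda(\beta-\chi L)(\beta/a-\rho)>(1+\Lambda)^2M^2 .
$$

The last inequality holds whenever $\beta>\chi L$ and $a$ is small enough. In both cases
$$
\mu:=\min(\beta-L,\ \beta/a-\rho)>0 .
$$
Unless stated otherwise, $C$ and $\kappa$ denote positive constants depending only on $\beta,a,\gamma,L,\rho,M,\lambda,\Lambda$. They do not otherwise depend on $n$, $N$ or $d$.

### 3.1 A continuous objective

For given $(z,w)$, consider the function of $u\in\mathcal H$ and of a second decoder parameter $\omega$,
$$
\Phi_{z,w}(u,\omega)=\ell(u,\omega)-\frac\beta2\|u-z\|^2+\frac{\beta}{2a}|\omega-w|^2 .
$$
It is strongly concave in $u$ and strongly convex in $\omega$. Define
$$
S(z,w)=\min_\omega\max_u\Phi_{z,w}(u,\omega),\qquad
V(z,c,w)=S(z,w)+\frac\beta2\sum_i\pi_i\min_k|z_i-c_k|^2. \tag{4}
$$
Thus $V=\min_\sigma V_\sigma$, where $V_\sigma=S+\frac\beta2\|z-c_\sigma\|^2$. The minimum is attained exactly at the nearest-code assignments.

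The function $S$ involves no quantization. It is a saddle envelope (see Attouch and Wets [2], Grimmer et al. [8]). For a frozen decoder it reduces to the adversarial loss of Sinha et al. [16], with the perturbation applied to the latent vector. In that case $V$ is a dual function in the sense of Toland [17].

**Lemma 3.1.** *The function $\Phi_{z,w}$ has a unique saddle point $(u,\omega)$, which is $C$-Lipschitz in $(z,w)$. The function $S$ has a $C$-Lipschitz gradient, and it is analytic if the $\ell_i$ are analytic. For any assignment $\sigma$, put $q=c_\sigma$, $v=q-u$ and $r=w-\omega$. Then*
$$
\nabla_zV_\sigma=-\beta v,\qquad \nabla_wV_\sigma=\frac\beta a r,\qquad \nabla_{c_k}V_\sigma=-\beta m_k. \tag{5}
$$
*With $E^2=\|v\|^2+|r|^2$, we also have*
$$
-\langle\zeta,v\rangle+G\cdot r\ge\mu E^2,\qquad \mu^2E^2\le\|\zeta\|^2+|G|^2\le CE^2. \tag{6}
$$

**Proof.** Let
$$
\mathcal T(u,\omega)=\Big(\beta u-\nabla_q\ell(u,\omega),\ \frac\beta a\omega+\nabla_w\ell(u,\omega)\Big).
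$$
The mixed derivatives of $\ell$ cancel in the symmetric part of the Jacobian of $\mathcal T$. This symmetric part is block diagonal, with blocks $\beta I-\nabla^2_{qq}\ell$ and $(\beta/a)I+\nabla^2_{ww}\ell$, so it is at least $\mu I$. Hence $\mathcal T$ is $\mu$-strongly monotone and $C$-Lipschitz. It is therefore a bijection with a $(1/\mu)$-Lipschitz inverse. By the inverse function theorem, this inverse is $C^1$, and it is analytic when $\ell$ is.

The saddle points of $\Phi_{z,w}$ are its critical points, that is, the solutions of
$$
\mathcal T(u,\omega)=\big(\beta z,\ (\beta/a)w\big).
$$
This proves existence, uniqueness and regularity. Differentiating $S=\Phi_{z,w}(u,\omega)$ at the critical point gives $\nabla_zS=\beta(u-z)$ and $\nabla_wS=(\beta/a)(w-\omega)$. These maps are Lipschitz, and (5) follows.

Finally, the definitions of $\zeta$ and $G$ give the identity
$$
\mathcal T(q,w)-\mathcal T(u,\omega)=(-\zeta,\ G).
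$$
Since $(q,w)-(u,\omega)=(v,r)$, the inequalities (6) follow from the strong monotonicity and the Lipschitz continuity of $\mathcal T$. ∎

The next lemma shows that replacing $R$ by $V$ does not change the optimal autoencoders.

**Lemma 3.2.** *Every $V_\sigma$ is at least $R^*$, and $\inf_{z,c,w} V=R^*$. At every state,*
$$
|R-V|\le CE^2,\qquad E^2\le CV. \tag{7}
$$
*Every global minimizer of $V$ has reconstruction error $R^*$. Conversely, every pair $(c,w)$ attaining $R^*$ extends to a global minimizer of $V$.*

**Proof.** Taking $u=c_\sigma$ in (4) gives
$$
V_\sigma\ge\min_\omega\Big(\ell(c_\sigma,\omega)+\frac\beta{2a}|\omega-w|^2\Big)\ge R^*\ge 0 .
$$
Given $(c,w)$, let $\bar q_i$ be a code minimizing $\ell_i(\cdot,w)$, and put $z=\bar q-\nabla_q\ell(\bar q,w)/\beta$. The concave function $\Phi_{z,w}(\cdot,w)$ is critical, hence maximal, at $\bar q$. Therefore
$$
V(z,c,w)\le\Phi_{z,w}(\bar q,w)+\frac\beta2\|z-\bar q\|^2=\sum_i\pi_i\min_k\ell_i(c_k,w).
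$$
This proves that $\inf V=R^*$, and also the last assertion.

For a nearest-code assignment, $R-V=\Phi_{z,w}(q,w)-\Phi_{z,w}(u,\omega)$. The function $\Phi_{z,w}$ has a bounded Hessian and is critical at $(u,\omega)$, so $|R-V|\le CE^2$.

A nonnegative function $f$ with $C$-Lipschitz gradient satisfies $|\nabla f|^2\le2Cf$. Applying this to $(z,w)\mapsto V_\sigma$ and using (5) gives $E^2\le CV$.

At a global minimizer of $V$, the active function $V_\sigma$ is minimal too. Then $E=0$ by (5), so $R=V=R^*$. ∎

### 3.2 Descent and convergence

**Lemma 3.3.** *Under (A) or (B), there is $\mu'>0$, depending on the same quantities as $C$, such that*
$$
-\langle K\zeta,v\rangle+G\cdot r\ge\mu'E^2. \tag{8}
$$

**Proof.** Under (A) this is (6). Assume (B). From $(\Lambda I-K)(K-\lambda I)\succeq0$ we get
$$
\|Kv\|^2+\Lambda\lambda\|v\|^2\le(\Lambda+\lambda)\langle Kv,v\rangle .
$$
This yields the Kantorovich inequality $\|Kv\|\,\|v\|\le\chi\langle Kv,v\rangle$. By the last identity in the proof of Lemma 3.1,
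$$
-\zeta=\beta v-\big(\nabla_q\ell(q,w)-\nabla_q\ell(u,\omega)\big),\qquad
G=\frac\beta ar+\nabla_w\ell(q,w)-\nabla_w\ell(u,\omega).
$$
The difference of the $q$-gradients has norm at most $L\|v\|+M|r|$. Hence
$$
-\langle K\zeta,v\rangle\ge\lambda(\beta-\chi L)\|v\|^2-\Lambda M\|v\||r| .
$$
In the same way,
$$
G\cdot r\ge(\beta/a-\rho)|r|^2-M\|v\||r| .
$$
By (B), the sum of the right-hand sides is a positive definite quadratic form in $(\|v\|,|r|)$. ∎

A superscript $t$ will denote the value of a quantity after $t$ steps.

**Theorem 3.4.** *Assume (A) or (B), with either codebook rule. There is $\eta_0>0$, depending only on the constants above, on $B$ and on $V^0$, such that the following hold for every constant step $\eta\le\eta_0$.*

1. *For all $t$,*
$$
V^{t+1}\le V^t-\kappa\eta\Delta^t. \tag{9}
$$
*Hence $\Delta^t\to0$, and $\min_{t<T}\Delta^t\le(V^0-R^*)/(\kappa\eta T)$.*

2. *The reconstruction error $R^t$ converges to $\lim V^t$. Its gradient in $(c,w)$, at the current assignment, has squared norm at most $C\Delta^t$. The quantized vectors satisfy*
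$$
\sum_t\|q^{t+1}-q^t\|^2\le C(V^0-R^*)/\eta .
$$

3. *Suppose that the $\ell_i$ are analytic and that $(z^t,c^t,w^t)$ is bounded. Then $(\theta^t,c^t,w^t)$ converges along a path of finite length, and $q^t$ converges. If the limiting codes are distinct, the assignment is eventually constant.*

**Proof.** *Part 1.* Suppose inductively that the current state has $V\le V^0$, and let $\sigma$ be its assignment. Write $\delta z=z^+-z$, $\delta w=w^+-w$ and $\delta q=c^+_\sigma-c_\sigma$. Put $\Gamma=\sum_k\gamma_k|m_k|^2$. By (1) and (2),
$$
\langle z-q,\delta q\rangle=\Gamma,\qquad \|\delta q\|^2=\sum_kP_k\gamma_k^2|m_k|^2\le\Gamma .
$$
Expanding the square and using $-2\langle\delta q,\delta z\rangle\le\frac12\|\delta q\|^2+2\|\delta z\|^2$, we obtain
$$
\|z^+-c^+_\sigma\|^2\le\|z-q\|^2+2\langle z-q,\delta z\rangle-\tfrac12\Gamma+3\|\delta z\|^2 .
$$
Reassignment can only decrease $V$, so $V^+\le V_\sigma(z^+,c^+,w^+)$. The gradient of $S$ is Lipschitz, and (5) gives
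$$
V^+\le V-\beta\langle v,\delta z\rangle+\frac\beta a\,r\cdot\delta w-\frac\beta4\Gamma+C\big(\|\delta z\|^2+|\delta w|^2\big).
$$
Now $\delta w=-\eta aG$ and $\delta z=-\eta K\zeta+\xi$, where
$$
\|\xi\|\le\tfrac12B\Lambda\eta^2\|\zeta\|^2\le CB\eta^2E^2 .
$$
By (7), $E^2\le CV^0$. Using (6) and (8), we get for $\eta\le1$
$$
V^+\le V-\eta\beta\mu'E^2-\frac\beta4\Gamma+C'\eta^2E^2,
$$
where $C'$ also depends on $B$ and $V^0$.

Choose $\eta_0\le\min(1,1/\gamma)$ so that $C'\eta_0\le\beta\mu'/2$, and so that $\|\xi\|\le\eta E$ for $\eta\le\eta_0$. Then (2) and (6) give (9), which closes the induction. Summing (9) yields
$$
\sum_t\Delta^t\le\frac{V^0-R^*}{\kappa\eta}. \tag{10}
$$

*Part 2.* By (6) and (7), $|R^t-V^t|\le C\Delta^t\to0$. At a fixed assignment, $\nabla_wR=G$ and
$$
\nabla_{c_k}R=\sum_{i:\sigma_i=k}\pi_i\zeta_i-\beta m_k .
$$
The gradient bound follows from the Cauchy–Schwarz inequality.

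Next, $q^t=u^t+v^t$ with $\|v^t\|^2\le C\Delta^t$. Since $u$ is Lipschitz in $(z,w)$, we have $\|u^{t+1}-u^t\|^2\le C\Delta^t$. Thus $\|q^{t+1}-q^t\|^2\le C(\Delta^t+\Delta^{t+1})$, and (10) applies.

*Part 3.* We adapt the argument of Absil et al. [1] to a minimum of finitely many analytic functions. Constants may now depend on the whole problem and on $\eta$. Let $X^t=(z^t,c^t,w^t)$, let $\bar X$ be an accumulation point, and put $\bar V=V(\bar X)=\lim V^t$.

The Łojasiewicz inequality states that an analytic function $f$ satisfies $|f-f(\bar X)|^\alpha\le C|\nabla f|$ near $\bar X$, for some $\alpha\in[\frac12,1)$. Near $\bar X$, only assignments with $V_\sigma(\bar X)=\bar V$ can be active. Apply the inequality to these finitely many functions, with a common exponent and a common ball $U$ centered at $\bar X$. By (5) and (6),
$$
(V^t-\bar V)^\alpha\le C\sqrt{\Delta^t}\qquad\text{if }X^t\in U .
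$$
Together with (9) and the concavity of $s\mapsto s^{1-\alpha}$, this gives, for $X^t\in U$,
$$
\sqrt{\Delta^t}\le C\big[(V^t-\bar V)^{1-\alpha}-(V^{t+1}-\bar V)^{1-\alpha}\big]. \tag{11}
$$
If $V^t=\bar V$, then (9) forces $\Delta^t=0$, and (11) still holds.

The increments of $X^t$ and $\theta^t$ have norm at most $C\sqrt{\Delta^t}$. Start at a time when $X^t$ is close enough to $\bar X$. The telescoping bound (11) then keeps all later iterates in $U$, and shows that $\sum_t\sqrt{\Delta^t}<\infty$. So the path has finite length. It follows that $u^t$ converges, and so does $q^t=u^t+v^t$. If the limiting codes are distinct, the convergence of $q_i^t$ forces its index to be eventually constant. ∎

The kernel bounds in (B) hold for all time when the encoder is linear in its parameters and the feature vectors of the inputs are linearly independent. For other encoders they can be secured up to any fixed time $T$. Indeed, as long as they hold, (9) and the Cauchy–Schwarz inequality give
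$$
|\theta^t-\theta^0|\le(\Lambda\eta TV^0/\kappa)^{1/2},\qquad t\le T.
$$
The singular values of $J$ move by at most $B$ times this distance. So if the spectrum of $K(\theta^0)$ lies in $(\lambda,\Lambda)$ and $B$ is small enough, the bounds persist until time $T$, by induction. A small $B$ on a fixed ball is the regime of wide networks (see Liu et al. [10]).

### 3.3 Mini-batches

In mini-batch training, the weights $\pi_i$ in the three updates (1) are replaced by the empirical frequencies of a fresh sample drawn from $\pi$.

**Proposition 3.5.** *Assume (A) or (B), the gradient rule, and deterministic steps with $\sum_t\eta_t^2<\infty$. Almost surely on the event that $(\theta^t,c^t,w^t)$ is bounded, $V^t$ converges and $\sum_t\eta_t\Delta^t<\infty$.*

**Proof.** Stop the process when it leaves a fixed ball. Before that time its increments are $O(\eta_t)$, and their conditional means are given by (1). The functions $V_\sigma(F(\theta),c,w)$ have Lipschitz gradients on bounded sets. Using $V\le V_\sigma$ at the new point, and then (5), (6) and (8), we obtain
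$$
\mathbb E[V^{t+1}\mid\mathcal F_t]\le V^t-\kappa\eta_t\Delta^t+C'\eta_t^2,
$$
where $C'$ depends on the ball.

The theorem of Robbins and Siegmund [14] applies to nonnegative adapted sequences with $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t-A_t+B_t$ and $\sum B_t<\infty$. It states that almost surely $Y_t$ converges and $\sum A_t<\infty$. Apply it to the stopped process, and let the radius of the ball run through the integers. ∎

## 4 Cycles below the threshold

Straight-through iterates are known to chatter across a quantization boundary (see Nagel et al. [12]). The amplitude of that motion in the latent space shrinks with the step. We show that below the threshold there are cycles whose amplitude does not shrink.

### 4.1 Relation with fictitious play

For an $N\times N$ matrix $A$ and the canonical basis $(e_k)$, consider the recursion
$$
y^+=(1-s)y+sAe_k,\qquad k\in\arg\max_jy_j. \tag{12}
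$$
With steps $s=1/(t+1)$, this is fictitious play in the symmetric game with payoff matrix $A$. The vector $y$ lists the payoffs against the past play.

**Proposition 4.1.** *Let $A$ be any square matrix, and let $\beta,\varepsilon_0>0$. There are problems with one input, a frozen codebook and a frozen decoder, in which a multiple of $\theta$ follows (12) with $s=\eta\beta$. This can be arranged in each of two ways:*

1. *with the free encoder and $L\le\beta+\varepsilon_0$;*
2. *with a linear encoder whose kernel is singular, and $L\le\varepsilon_0$.*

**Proof.** For the first case, take $d=N$ and $c_k=e_k$, so that the nearest code corresponds to the largest coordinate of $z$. Choose a smooth compactly supported $h$ with $\nabla h(e_k)=Ae_k$, and put
$$
\ell(q)=\tfrac\beta2|q|^2-\beta\varepsilon h(q)+\text{const},
$$
where the constant makes $\ell$ nonnegative. Then $L\le\beta+O(\varepsilon)$, and $\zeta=\beta(z-\varepsilon Ae_k)$ in cell $k$. So $y=z/\varepsilon$ follows (12).

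For the second case, take $d=2N$, $F(\theta)=(\theta,0)$ and $c_k=(e_k,De_k)$, with $D$ large. The nearest code corresponds to the largest coordinate of $\theta$. Let $\psi$ be smooth, equal to $1$ near $0$, and supported in the ball of radius $1/2$. With $p_k=\beta(e_k-Ae_k,0)$, put
$$
\ell(q)=\sum_k\psi\Big(\frac{q-c_k}{D}\Big)\,p_k\cdot(q-c_k)+\text{const}.
$$
Then $L=O(1/D)$ and $\nabla\ell(c_k)=p_k$. Hence $J^*\zeta=\beta(\theta-Ae_k)$, and $y=\theta$ follows (12). ∎

Fictitious play can cycle (see Shapley [15], Gaunersdorfer and Hofbauer [7]). The second case thus shows that a large commitment weight cannot replace a condition on the encoder, at least when the other two parts are frozen. We next make a cycle of the first kind survive the training of the codebook and the decoder. We use the rock–paper–scissors cycle studied in [7].

### 4.2 Example with three codes

**Theorem 4.2.** *Let $\beta,a,\gamma>0$ and $L>\beta$. There are four weighted inputs in $\mathbb R^3$ and an analytic decoder, with $d=2$ and $N=3$, whose squared loss satisfies Definition 2.2 with this $L$ and with $\rho=3\beta$. For this problem there are $\varepsilon,\eta_0>0$ and a nonempty open set of initial states with the following property.*

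*Run (1) with the free encoder, the gradient rule, and any steps $\eta_t\in(0,\eta_0]$ such that $\sum\eta_t=\infty$. Then the trajectory is bounded, and one latent vector visits each of the three cells infinitely often. Its set of accumulation points has diameter at least $\varepsilon/\sqrt3$.*

For $a<1/3$, every hypothesis in (A) holds except $\beta>L$.

**Proof.** *Construction.* Let $b_1,b_2,b_3\in\mathbb R^2$ be unit vectors of sum zero, indexed modulo $3$. Define $p_k\in\mathbb R^2$ by
$$
(b_{k+1}-b_k)\cdot p_k=1,\qquad (b_{k-1}-b_k)\cdot p_k=-5. \tag{13}
$$
By Hermite interpolation, there is a function $h$, equal to a polynomial times $e^{-|q|^2}$, with $h(b_k)=0$ and $\nabla h(b_k)=p_k$. For $w\in\mathbb R$, set
$$
g(q,w)=\sqrt\beta\,\big(q,\ \varepsilon h(q)+\tanh w\big),\qquad \ell_i=\tfrac12|x_i-g|^2 .
$$
The inputs are $x_0=\sqrt\beta\,(0,0,1)$, with weight $\nu$, and $x_k=\sqrt\beta\,(b_k,0)$ for $k=1,2,3$, each with weight $(1-\nu)/3$.

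All second derivatives of the losses are bounded, and $\nabla^2_{qq}\ell_i=\beta I+O(\varepsilon)$ uniformly. Fix $\varepsilon$ so small that the bound $L$ holds and $\varepsilon|h|\le1$. Since $|\tanh''|\le1$, we then have $\partial_w^2\ell_i\ge-3\beta$.

Put $s=\eta\beta$. If $z_0$ is assigned to code $j$, its update is exactly
$$
z_0^+=(1-s)z_0+s\varepsilon\big(1-\varepsilon h(c_j)-\tanh w\big)\nabla h(c_j). \tag{14}
$$
We follow $z_0$ through the coordinates $y_k=b_k\cdot z_0/\varepsilon$. We collect the other variables in
$$
Y=\big((c_k-b_k)_k,\ (f_k)_k,\ w\big),\qquad f_k=z_k-c_k .
$$

*Stability of the other variables.* For small $Y$, input $k\in\{1,2,3\}$ is assigned to code $k$. As long as $z_0$ is bounded,
$$
Y^+=Y+\eta\,\Xi(Y)+O(\eta\nu),
$$
where $\Xi$ is the smooth field obtained for $\nu=0$. We have $\Xi(0)=0$. The linearization of $\dot Y=\Xi(Y)$ at $0$ is
$$
\dot c_k=\tfrac\gamma3f_k,\qquad \dot f_k=-\nabla_{c_k}Q-\big(\beta+\tfrac\gamma3\big)f_k,\qquad \dot w=-\tfrac a3\,\partial_wQ,
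$$
where
$$
Q=\frac\beta2\sum_k\Big(|c_k-b_k|^2+\big(\varepsilon p_k\cdot(c_k-b_k)+w\big)^2\Big).
$$
The quadratic form $Q+\frac\gamma6\sum_k|f_k|^2$ is positive definite in $Y$. Its derivative along the linear system is
$$
-\tfrac\gamma3\big(\beta+\tfrac\gamma3\big)\sum_k|f_k|^2-\tfrac a3(\partial_wQ)^2 .
$$
If this vanishes along a whole trajectory, then $f=0$ and $\nabla Q=0$, so $Y=0$. By LaSalle's principle, the linear system is asymptotically stable.

Lyapunov's matrix equation now gives a Euclidean norm $|\cdot|_*$ and a constant $\kappa_1>0$ such that
$$
|Y+\eta\,\Xi(Y)|_*\le(1-\kappa_1\eta)|Y|_*
$$
for all small $Y$ and $\eta$.

Let $\delta=10^{-3}$, and consider the bounded set
$$
\Omega=\big\{|Y|_*\le r_0,\ \ |y_l-y_{l'}|\le7\text{ for all }l,l'\big\}.
$$
Choose $r_0$ so small that the preceding estimates hold on $\Omega$, together with the two properties below.

- **(P1)** The code $j$ assigned to $z_0$ satisfies $y_j\ge\max_ly_l-\delta$. This is possible because $j$ maximizes $z_0\cdot c_j-\frac12|c_j|^2=\varepsilon y_j-\frac12+O(r_0)$.
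- **(P2)** Each difference $y_l-y_{l'}$ moves a fraction $s$ of the way to a target that is within $\delta$ of $(b_l-b_{l'})\cdot p_j$. This is possible by (14).

Then choose $\nu$ so that the term $O(\eta\nu)$ has norm at most $\kappa_1\eta r_0$. Finally choose $\eta_0$ small enough for the contraction estimate, and such that $s\le\delta$.

By (13), all targets in (P2) have absolute value at most $6+\delta$. Hence $\Omega$ is invariant, and each step changes a difference $y_l-y_{l'}$ by at most $14s$.

*The cycle.* Let
$$
\Omega_k=\Omega\cap\{y_k-y_{k+1}>1,\ \ y_k-y_{k-1}>\delta\}.
$$
We show that a trajectory in $\Omega_k$ reaches $\Omega_{k+1}$. Write $\alpha=y_k-y_{k+1}$ and $\alpha'=y_k-y_{k-1}$. There are two phases.

In the first phase, $\alpha>\delta$ and $\alpha'>\delta$, so the code is $k$ by (P1). The targets of $\alpha$ and $\alpha'$ are within $\delta$ of $-1$ and $5$. Thus $\alpha'$ stays above $\delta$, and $\alpha$ decreases by at least $s/2$ at each step. Since the steps have infinite sum, we eventually get $\alpha\le\delta$. Let $\vartheta$ be the product of the factors $1-s$ over this phase. Then
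$$
\delta\ge\alpha\ge\vartheta-(1-\vartheta)(1+\delta),
$$
so $\vartheta\le0.51$. Consequently $\alpha'\ge(1-\vartheta)(5-\delta)>2.4$ at the end of the phase.

The second phase, which may be empty, lasts while $\alpha\ge-\delta$. As long as $\alpha'>\delta$, the code is $k$ or $k+1$. The target of $\alpha$ is then within $\delta$ of $-1$ or $-5$, so $\alpha$ again decreases by at least $s/2$ at each step. The values of $s$ used in this phase therefore sum to at most $5\delta$. By induction, $\alpha'$ stays above $2.4-70\delta>2$. The phase ends in finitely many steps, with
$$
y_{k+1}-y_k=-\alpha>\delta,\qquad y_{k+1}-y_{k+2}=\alpha'-\alpha>1 .
$$
The trajectory is now in $\Omega_{k+1}$.

Start in the interior of $\Omega_1$, which is nonempty. Each $\Omega_k$ is visited infinitely often, and there $z_0$ has code $k$. Moreover, $(b_1-b_2)\cdot z_0$ exceeds $\varepsilon$ on $\Omega_1$ and is negative on $\Omega_2$. Since $|b_1-b_2|=\sqrt3$, the diameter bound follows. ∎

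In this example, some difference $y_l-y_{l'}$ moves by at least $s/2$ at every step, so $\Delta^t$ is bounded away from zero. The trajectory is bounded. Therefore no locally bounded function, whatever its form, can satisfy (9).

## 5 Conclusion

Straight-through training of a VQ-VAE is not a gradient method, because its field jumps obliquely across the Voronoi faces. Above the threshold it is nevertheless a descent method for the continuous objective (4), whose global minimizers are optimal quantized autoencoders. The commitment term is what makes the operator $\mathcal T$ monotone. As a consequence, the codes become stationary for the reconstruction error although they never receive its gradient.

For the free encoder, the threshold $\beta=L$ cannot be lowered: just below it, joint training can cycle forever. We have not treated the case of equality, and we do not claim that the factor $\chi$ is optimal for other encoders. As for $k$-means, the guarantee is stationarity rather than global optimality.
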